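\documentclass[11pt,oneside]{amsart}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{geometry}
\usepackage{microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hyp}[2]{{}_{#1}F_{#2}}

\begin{document}
\title[Approximating Jack Polynomials in Polynomial Time]{Polynomial-Time
Approximation of Jack Polynomials with Parameter $\alpha\leq1$ or
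Rectangular Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The normalising constant of the Bingham distribution belongs to a family of
special functions, the Jack polynomials and the hypergeometric functions of
matrix argument, which depend on a parameter $\alpha>0$. The values
$\alpha=2,1,\frac12$ correspond to real, complex and quaternionic matrices.
Determinantal formulae are available at $\alpha=1$, but the standard
algorithms for general $\alpha$ take superpolynomial time.

In this note, we give randomised polynomial-time approximation schemes in
two regimes. For each fixed rational $\alpha\leq1$, we treat every Jack
polynomial at non-negative arguments, and the full matrix Bingham constant
$\hyp00(h,x)$, in time polynomial in the binary length of the input. For
each fixed rational $\alpha>0$, we treat rectangular Jack polynomials at
non-negative arguments, the balanced constant
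$\hyp11(k/\alpha;n/\alpha;x)$, and $\hyp21(k/\alpha,b;n/\alpha;x)$ for
$x_i<1$, where $x\in\R^n$ and $k<n$ are positive integers. Here the time is
also polynomial in the degree, in $\|x\|_\infty$ and in $|b|$ respectively.
The proofs rest on a convexity property of Cauchy determinants, and on an
exclusion process which converts the second group of functions into
permanents. General shapes with $\alpha>1$ are not covered.
\end{abstract}

\maketitle

\section{Introduction}

Many of the normalising constants of directional statistics and multivariate
analysis are built from one family of symmetric polynomials.

\begin{defn}
Fix $\alpha>0$ and write $\theta=1/\alpha$. For a partition $\lambda$ with at
most $n$ parts, the Jack polynomial $P_\lambda(x_1,\ldots,x_n)$ is the
symmetric eigenfunction of
\[
\sum_i x_i^2\partial_i^2+2\theta\sum_{i\neq j}\frac{x_i^2}{x_i-x_j}\partial_i
\]
whose leading monomial in the dominance order is $x^\lambda$. Let $C_\lambda$
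be the multiples of the $P_\lambda$ for which
$\sum_{|\lambda|=m}C_\lambda(x)=(\sum_ix_i)^m$, and put
$(a)_\mu=\prod_{(i,j)\in\mu}(a+j-1-\theta(i-1))$. Summing over partitions
with at most $n$ parts, define
\begin{gather*}
\hyp00(h,x)=\sum_\mu\frac{C_\mu(h)C_\mu(x)}{C_\mu(1^n)|\mu|!},\qquad
\hyp11(a;c;x)=\sum_\mu\frac{(a)_\mu}{(c)_\mu}\frac{C_\mu(x)}{|\mu|!},\\
\hyp21(a,b;c;x)=\sum_\mu\frac{(a)_\mu(b)_\mu}{(c)_\mu}\frac{C_\mu(x)}{|\mu|!}.
\end{gather*}
The last series is continued analytically along rays from the origin.
\end{defn}

When $\alpha=2,1,\frac12$, the function $\hyp00(h,x)$ is the average of
$\exp(\operatorname{Re}\tr(\diag(h)U\diag(x)U^*))$ over the orthogonal,
unitary or compact symplectic group. This is the
Harish-Chandra--Itzykson--Zuber integral, and it normalises the full matrix
Bingham law. The balanced law on $k$-dimensional subspaces has constant
$\hyp11(\theta k;\theta n;x)$, and taking $\alpha=2$ and $k=1$ recovers the
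Bingham law on the sphere. The same functions govern the eigenvalues of sample
covariance matrices \cite{james}, and general $\alpha$ corresponds to the
$\beta$-ensembles with $\beta=2/\alpha$ \cite{forrester}.

On the sphere, computation is well understood. Ge, Lee, Lu and Risteski
\cite{gllr} gave an exact sampler whose cost is polynomial in the dimension
and the spectral range. Power \cite{power} showed that the rejection sampler
of Kent, Ganeiber and Mardia \cite{kgm} has polynomial cost uniformly in the
parameter, by an argument which in effect determines the normalising constant
to within a polynomial factor. It is natural to ask how much of the wider
family can be computed in polynomial time.

\begin{defn}
An approximation scheme for a positive quantity $Z$ is a randomised algorithm
which, given the input and $\varepsilon\in(0,1)$, returns a number within
$\varepsilon$ of $\log Z$ with probability at least $\frac34$. It is fully
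polynomial if its bit complexity is polynomial in $1/\varepsilon$ and in the
binary length of the input. Where $Z$ can vanish, the algorithm must also
detect this.
\end{defn}

For general $\alpha$, the standard methods are those of Demmel and Koev
\cite{dk} and of Koev and Edelman \cite{ke}. They visit every partition
contained in $\lambda$, or every partition up to a truncation degree, and
there are superpolynomially many of these. At $\alpha=1$, both $P_\lambda$
and $\hyp00$ are ratios of determinants, and Leake, McSwiggen and Vishnoi
(\cite{lmv}, hereafter LMV) obtained a polynomial-time sampler by passing to
the Gelfand--Tsetlin polytope. We know of no earlier polynomial-time
approximation scheme for general Jack polynomials at any $\alpha\in(0,\infty)$
other than $\alpha=1$.

The purpose of this work is to supply such schemes in two regimes, with
$\alpha$ a fixed rational number throughout. For $\alpha\leq1$,
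Theorem~\ref{thm:convex} gives fully polynomial schemes for every
$P_\lambda(x)$ with $x\geq0$ and for every $\hyp00(h,x)$ with rational
arguments. For all $\alpha>0$, Theorem~\ref{thm:permanent} treats
rectangular $\lambda$, together with $\hyp11(\theta k;\theta n;x)$ and
$\hyp21(\theta k,b;\theta n;x)$, at a cost which is also polynomial in
$|\lambda|$, $\|x\|_\infty$ and $|b|$ respectively. We do not reach general
shapes for $\alpha>1$. In particular, general zonal polynomials and the
unbalanced real Bingham constant lie outside both theorems.

The paper proceeds as follows. We first collect some standard identities and
the two algorithms to which our problems will be reduced. We then show that
for $\alpha\leq1$, a known integral formula for Jack polynomials has a
log-concave integrand. For the second regime, we combine two elements: i) an
identity which expresses the hypergeometric function through an exclusion
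process, and ii) a discretisation which turns that process into a permanent.
We finish by comparing these schemes with existing methods.

\section{Targets and tools}

The following facts can be found in \cite[Chapters 12 and 13]{forrester}.
The polynomial $P_\lambda$ is homogeneous, with non-negative coefficients.
Setting a variable to zero gives the same Jack polynomial in the remaining
variables, or zero if fewer variables than parts remain. Adding $1$ to each
of $\lambda_1,\ldots,\lambda_n$ multiplies $P_\lambda$ by $x_1\cdots x_n$.
Moreover,
\begin{equation}\label{eq:evaluation}
P_\lambda(1^n)=\prod_{i<j}
\frac{\Gamma(\lambda_i-\lambda_j+\theta(j-i+1))\,\Gamma(\theta(j-i))}
{\Gamma(\lambda_i-\lambda_j+\theta(j-i))\,\Gamma(\theta(j-i+1))},
\qquad
\frac{C_\mu(1^k)}{C_\mu(1^n)}=\frac{(\theta k)_\mu}{(\theta n)_\mu}.
\end{equation}
The second formula shows that
$\hyp11(\theta k;\theta n;x)=\hyp00((1^k,0^{n-k}),x)$.

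The binomial formula \cite{kaneko,oo} expands
$P_\lambda(1-x)/P_\lambda(1^n)$ in the functions $C_\mu(x)/C_\mu(1^n)$,
$\mu\subseteq\lambda$, with coefficients which do not depend on $n$. For the
rectangle $\lambda=(m^k)$, these can be read off at $n=k$, where the function
being expanded is $\prod_i(1-x_i)^m=\sum_\mu(-m)_\mu C_\mu(x)/|\mu|!$. Hence
\begin{equation}\label{eq:rectangle}
\frac{P_{(m^k)}(1-x_1,\ldots,1-x_n)}{P_{(m^k)}(1^n)}
=\hyp21(\theta k,-m;\theta n;x).
\end{equation}

Our first algorithmic tool is due to Dyer, Frieze and Kannan \cite{dfk}.

\begin{thm}\label{thm:dfk}
Suppose that a convex body in $\R^D$ is given by a weak membership oracle,
contains a known ball of radius $2^{-L}$, and lies in a known ball of radius
$2^L$. Then its volume has an approximation scheme whose cost is polynomial
in $D$, $L$ and $1/\varepsilon$.
\end{thm}

We use it in the following standard form. Let $K\subset\R^D$ be a bounded
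rational polytope with non-empty interior and description length at most $L$.
Let $\Phi$ be convex and $2^L$-Lipschitz on $K$, and computable to $p$ digits
in time polynomial in $L$ and $p$. Then $\int_K\e^{-\Phi}$ has an
approximation scheme with cost polynomial in $L$ and $1/\varepsilon$.

Indeed, let $\Phi_\star=\min_K\Phi$, and let $V(t)$ be the volume of
$\{\Phi\leq\Phi_\star+t\}$, so that the integral equals
$\e^{-\Phi_\star}\int_0^\infty\e^{-t}V(t)\,\dd t$. The function $V$ is
non-decreasing, and $V(t)/t^D$ is non-increasing by convexity. Restricting
$t$ to $[\varepsilon,(D+1)/\varepsilon]$ and taking a Riemann sum of mesh
$\varepsilon^2/D$ therefore costs a relative error $O(\varepsilon)$. The
ellipsoid method finds $\Phi_\star$ and a near-minimiser to sufficient
accuracy. Contracting $K$ towards that point supplies an inner ball for each
level set, and Theorem~\ref{thm:dfk} then estimates the volumes.

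Our second tool is due to Jerrum, Sinclair and Vigoda \cite{jsv}.

\begin{thm}\label{thm:jsv}
The permanent of a matrix with non-negative rational entries has a fully
polynomial approximation scheme.
\end{thm}

\section{Interlacing turns the polynomial into a log-concave integral}

\subsection{The corners process}

Write $\Delta(z)=\prod_{i<j}(z_i-z_j)$ and $\tr z=\sum_iz_i$. Say that
$y\in\R^k$ interlaces $z\in\R^{k+1}$ if
$z_1>y_1>z_2>\cdots>y_k>z_{k+1}$. On the set of such $y$, the Dixon--Anderson
probability density is
\[
p(y\mid z)=\frac{\Gamma((k+1)\theta)}{\Gamma(\theta)^{k+1}}
\left(\frac{\Delta(y)}{\Delta(z)}\right)^{\theta}W(y,z)^{\theta-1},
\qquad
W(y,z):=\frac{\prod_{i,j}|y_i-z_j|}{\Delta(y)\Delta(z)}.
\]
Given $x_1>\cdots>x_n$, set $y^n=x$ and draw $y^k$ from
$p(\cdot\mid y^{k+1})$ for $k=n-1,\ldots,1$. For the three classical values
of $\alpha$, these are the spectra of the corners of a uniformly rotated copy
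of $\diag(x)$. We record the integral formulae of Okounkov and Olshanski
\cite{oo}; for the second, see also \cite{gk,gm}.

\begin{thm}\label{thm:oo}
If $\lambda$ has at most $k$ parts, then
\[
\int\frac{P_\lambda(y)}{P_\lambda(1^k)}\,p(y\mid z)\,\dd y
=\frac{P_\lambda(z)}{P_\lambda(1^{k+1})}.
\]
Moreover, for $h\in\R^n$, and with the convention $\tr y^0=0$,
\[
\hyp00(h,x)=\E\left[\exp\left(\sum_{k=1}^nh_k(\tr y^k-\tr y^{k-1})\right)\right].
\]
\end{thm}

We now put both formulae into the same form. Suppose that $x_n>0$. Removing
the factor $(x_1\cdots x_n)^{\lambda_n}$ from $P_\lambda(x)$, applying the
first formula and repeating gives
$P_\lambda(x)/P_\lambda(1^n)=\E[\e^{\Psi}]$, where
\[
\Psi=\sum_{k=1}^n(\lambda_k-\lambda_{k+1})\sum_{i=1}^k\log y^k_i,
\qquad\lambda_{n+1}=0.
\]
This function is concave. For $\hyp00(h,x)$, let $\Psi$ instead be the
linear exponent in Theorem~\ref{thm:oo}. The ratios of Vandermonde
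determinants telescope, and so in either case
\begin{equation}\label{eq:integral}
\E[\e^\Psi]=\frac{1}{\Delta(x)^\theta}
\prod_{k=2}^n\frac{\Gamma(k\theta)}{\Gamma(\theta)^k}\int_K\e^{-\Phi},
\qquad
\Phi=-\Psi-(\theta-1)\sum_{k=1}^{n-1}\log W(y^k,y^{k+1}).
\end{equation}
Here $K$ is the Gelfand--Tsetlin polytope of interlacing arrays below $x$,
which has dimension $D=\binom n2$.

At $\theta=1$ the last sum disappears, and we are in the setting of LMV. For
$\theta>1$, the numerator of $W$ is log-concave, but the denominator works in
the opposite direction. The two have almost the same number of factors, so it
is not evident which prevails. The same function appears in the work of Gorin
and Marcus \cite{gm}, who expand it to second order about its maximiser. We
need control of its Hessian everywhere.

\subsection{Convexity of the Cauchy determinant}

Let $y$ interlace $z$. Define a square matrix $C$, with rows indexed by
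$0,\ldots,k$ and columns by $1,\ldots,k+1$, through
\[
C_{0j}=1,\qquad C_{ij}=\frac1{y_i-z_j}\quad(i\geq1).
\]
It is classical that interlacing Cauchy matrices can be rescaled to be
orthogonal (see e.g. \cite{fasino}), and the argument is short. Expand
\[
g(u):=\frac{\prod_i(u-y_i)}{\prod_j(u-z_j)}=\sum_j\frac{w_j}{u-z_j}.
\]
The residues $w_j$ are positive by interlacing, and they sum to one. In the
inner product with weights $w$, the rows of $C$ satisfy
\[
\langle C_0,C_i\rangle=g(y_i)=0,\qquad
\langle C_i,C_l\rangle=\frac{g(y_i)-g(y_l)}{y_l-y_i}=0
\]
for distinct $i,l\geq1$, while $\|C_0\|^2=1$ and $\|C_i\|^2=-g'(y_i)$. Thus
$O=D_1CD_2$ is orthogonal for suitable positive diagonal matrices $D_1,D_2$.
Taking determinants,
\[
(\det C)^2=\frac{\prod_i|g'(y_i)|}{\prod_jw_j}=W(y,z)^{-2}.
\]
Since $w_j\leq1$ and $\|C_i\|\geq(z_1-z_{k+1})^{-1}$ for $i\geq1$, this also
gives
\begin{equation}\label{eq:Wbound}
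W(y,z)\leq(z_1-z_{k+1})^k.
\end{equation}

Now move $(y,z)$ along a straight line with velocity $(\dot y,\dot z)$. Put
$\rho_{0j}=0$ and $\rho_{ij}=(\dot y_i-\dot z_j)/(y_i-z_j)$, and write
$\circ$ for the entrywise product. Then $\dot C=-C\circ\rho$ and
$\ddot C=2C\circ\rho\circ\rho$. Diagonal scalings commute with entrywise
multiplication by $\rho$, and they cancel inside the traces below. With
$M=O^\top(O\circ\rho)$, we therefore have
\[
\frac{\dd^2}{\dd t^2}\log|\det C|
=\tr(C^{-1}\ddot C)-\tr\big((C^{-1}\dot C)^2\big)
=2\sum_{i,j}O_{ij}^2\rho_{ij}^2-\tr(M^2).
\]
Finally, $\tr(M^2)\leq\tr(M^\top M)=\sum_{i,j}O_{ij}^2\rho_{ij}^2$, so the
second derivative is non-negative. We have proved the following.

\begin{prop}\label{prop:cauchy}
The function $\log W(y,z)$ is jointly concave on the cone of interlacing
pairs. Consequently, the potential $\Phi$ in \eqref{eq:integral} is convex
whenever $\alpha\leq1$.
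\end{prop}

\subsection{The guarantee for arbitrary shapes}

It remains to deal with ties among the $x_i$, and with the blow-up of $\Phi$
at the boundary of $K$. Order $x$ decreasingly, and discard the trivial cases
$n=1$ and $\lambda=\emptyset$.

For $P_\lambda$, first delete any zero coordinates, which also detects
whether the value vanishes. Then replace $x_i$ by $x_i(1+(n-i)\gamma)$, with
$\gamma=\varepsilon/(n|\lambda|)$. The coordinates become distinct. By
homogeneity and positivity of the coefficients, $\log P_\lambda$ changes by
at most $\varepsilon$.

For $\hyp00$, apply Theorem~\ref{thm:oo} with the roles of $h$ and $x$
exchanged. By interlacing, each increment $\tr y^k-\tr y^{k-1}$ then lies
between the smallest and largest $h_i$. Hence $x\mapsto\log\hyp00(h,x)$ is
$n\|h\|_\infty$-Lipschitz in the supremum norm, first for distinct $h_i$ and
then for all $h$ by continuity. We may therefore replace $x_i$ by
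$x_i+(n-i)\gamma$, with $\gamma=\varepsilon/(n^2(1+\|h\|_\infty))$.

Write $\mathrm{poly}$ for a polynomial in the input length and
$\log(1/\varepsilon)$. The smallest gap $\gamma_0$ in $x$ is now at least
$2^{-\mathrm{poly}}$. Let $y^\circ\in K$ be the array in which every entry is
the midpoint of its two neighbours in the row above. All gaps within its rows
are at least $\gamma_0$, so every interlacing inequality has slack at least
$\gamma_0/2$. Together with \eqref{eq:Wbound}, this gives a computable bound
\[
\Phi(y^\circ)-\inf_K\Phi\leq A,\qquad A=2^{\mathrm{poly}}.
\]
Set $K'=(1-\sigma)K+\sigma y^\circ$, where $\sigma=\varepsilon/(D+A)$.
Convexity gives $\Phi((1-\sigma)y+\sigma y^\circ)\leq\Phi(y)+\sigma A$,
whereby
\[
(1-\sigma)^D\e^{-\sigma A}\int_K\e^{-\Phi}
\leq\int_{K'}\e^{-\Phi}\leq\int_K\e^{-\Phi}.
\]
Replacing $K$ by $K'$ thus costs a relative error $O(\varepsilon)$. On $K'$,
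every difference appearing in $\Phi$ has size at least $\sigma\gamma_0/2$,
and in the Jack case every $y_i^k$ is at least $x_n$. Hence $\Phi$ is
$2^{\mathrm{poly}}$-Lipschitz there, and the integration scheme following
Theorem~\ref{thm:dfk} applies. The logarithms of the prefactors in
\eqref{eq:evaluation} and \eqref{eq:integral} can be computed in polynomial
time, leading to our first main result.

\begin{thm}\label{thm:convex}
Fix a rational $\alpha\in(0,1]$. There are fully polynomial approximation
schemes for
\begin{enumerate}
\item $P_\lambda(x)$, for every $n$, every partition $\lambda$ with its parts
written in binary, and every $x\in\Q_{\geq0}^n$;
\item $\hyp00(h,x)$, for every $n$ and all $h,x\in\Q^n$.
\end{enumerate}
\end{thm}

The case $\alpha=\frac12$ covers all quaternionic zonal polynomials and the
symplectic Harish-Chandra--Itzykson--Zuber integral.

\subsection{Sharpness of the convexity threshold}

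The restriction to $\alpha\leq1$ cannot be removed from
Proposition~\ref{prop:cauchy}. Already for $n=2$, the integrand in
\eqref{eq:integral} contains the factor $((x_1-y)(y-x_2))^{\theta-1}$, which
for $\alpha>1$ is unbounded at both ends of its interval. To pass this
threshold, we turn to a different representation.

\section{Exclusion turns the balanced constant into a permanent}

Throughout this section, $\alpha>0$ is arbitrary, $1\leq k\leq n-1$, and
\[
a=\theta k,\qquad c=\theta n,\qquad F(x)=\hyp21(a,b;c;x).
\]
We abbreviate $a_s=a-\theta(s-1)$, and define $b_s$ and $c_s$ likewise. For
sets, we write $S-i+j$ for $(S\setminus\{i\})\cup\{j\}$.

\subsection{A first-order system}

We first record the differential equations of Yan \cite{yan} and Kaneko
\cite{kaneko}.

\begin{thm}\label{thm:pde}
The function $F$ is symmetric and analytic near the origin, and for each $i$
it satisfies
\[
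x_i(1-x_i)\partial_i^2F+q(x_i)\partial_iF
+\theta\sum_{j\neq i}
\frac{x_i(1-x_i)\partial_iF-x_j(1-x_j)\partial_jF}{x_i-x_j}=abF,
\]
where $q(u)=c-\theta(n-1)-q_1u$ and $q_1=a+b+1-\theta(n-1)$.
\end{thm}

Equations of this kind are known to be equivalent to first-order systems of
Knizhnik--Zamolodchikov type \cite{matsuo}. We need a particular form of
this system, and so derive it directly. Let $\sigma_{ij}$ exchange $x_i$ and
$x_j$. The Dunkl operators
\[
T_i=\partial_i+\theta\sum_{j\neq i}\frac{1-\sigma_{ij}}{x_i-x_j}
\]
commute with one another \cite{dunkl}, and are permuted along with the
variables. From the definition,
\begin{equation}\label{eq:product}
T_l(gf)=g\,T_lf+(\partial_lg)f
+\theta\sum_{j\neq l}\frac{g-\sigma_{lj}g}{x_l-x_j}\,\sigma_{lj}f.
\end{equation}
For $S\subseteq\{1,\ldots,n\}$, put $F_S=\prod_{i\in S}T_i\,F$. This is
analytic near the origin, and $\sigma_{ij}F_S=F_{\sigma_{ij}S}$. We claim
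that if $i\in S$ and $|S|=s$, then
\begin{equation}\label{eq:relation}
x_i(1-x_i)T_iF_S+q(x_i)F_S
+\theta\sum_{j\notin S}(1-x_i-x_j)F_{S-i+j}=a_sb_sF_{S-i}.
\end{equation}

For $s=1$, this is a rearrangement of Theorem~\ref{thm:pde}. For the
inductive step, take $l\notin S$, write $S'=S+l$, and apply $T_l$. By
\eqref{eq:product}, the terms on the left become
\begin{align*}
T_l\big[x_i(1-x_i)T_iF_S\big]
&=x_i(1-x_i)T_iF_{S'}-\theta(1-x_i-x_l)T_lF_{S'-i},\\
T_l\big[q(x_i)F_S\big]&=q(x_i)F_{S'}+\theta q_1F_{S'-i},\\
T_l\big[(1-x_i-x_l)F_{S'-i}\big]
&=(1-x_i-x_l)T_lF_{S'-i}-(1+\theta(s-1))F_{S'-i}\\
&\qquad-\theta\sum_{j\notin S'}F_{S-i+j},\\
T_l\big[(1-x_i-x_j)F_{S-i+j}\big]
&=(1-x_i-x_j)F_{S'-i+j}+\theta F_{S-i+j}+\theta F_{S'-i},
\end{align*}
where $j\notin S'$ in the last line. On summing these with the coefficients
in \eqref{eq:relation}, the terms $T_lF_{S'-i}$ and $F_{S-i+j}$ cancel. What
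remains is the left side of \eqref{eq:relation} for $S'$, plus $F_{S'-i}$
multiplied by
\[
\theta\big(q_1-1-\theta(s-1)+\theta(n-s-1)\big)=\theta(a_s+b_s-\theta).
\]
As $a_sb_s-\theta(a_s+b_s-\theta)=a_{s+1}b_{s+1}$, the claim follows.

The Euler operator $\mathcal E=\sum_ix_i\partial_i$ equals
$\sum_ix_iT_i-\theta\sum_{i<j}(1-\sigma_{ij})$, and so
\[
\mathcal EF_S=\sum_{i\in S}x_iT_iF_S+\sum_{j\notin S}x_jF_{S+j}
-\theta\sum_{i\in S,\,j\notin S}(F_S-F_{S-i+j}).
\]
Eliminating the first sum by \eqref{eq:relation} gives
\begin{multline*}
\mathcal EF_S=\sum_{j\notin S}x_jF_{S+j}\\
+\sum_{i\in S}\frac1{1-x_i}\Big(a_sb_sF_{S-i}
+\theta\sum_{j\notin S}x_jF_{S-i+j}-\big(c_s-(a_s+b+1)x_i\big)F_S\Big).
\end{multline*}
Suppose for now that $b_1\cdots b_n\neq0$, and set
\[
\xi_j=\frac{x_j}{1-x_j},\qquad
G_S=\frac{\prod_{i\in S}(1-x_i)}{b_1\cdots b_s}\,F_S.
\]
In these variables, the system reads
\begin{multline}\label{eq:system}
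\mathcal EG_S=a_s\sum_{i\in S}G_{S-i}-sc_sG_S
+(a+b-c)\sum_{i\in S}\xi_iG_S\\
+\theta\sum_{i\in S,\,j\notin S}\xi_jG_{S-i+j}
+(b-\theta s)\sum_{j\notin S}\xi_jG_{S+j}.
\end{multline}

\subsection{The system describes an exclusion process}

The coefficients in \eqref{eq:system} have mixed signs. We show that the
$G_S$ are nevertheless the inclusion weights of a positive measure on
$k$-element sets $\eta\subseteq\{1,\ldots,n\}$. On functions of such sets,
define
\[
(\cL_xf)(\eta)=\theta\sum_{j\in\eta,\,i\notin\eta}(1+\xi_j)
\big(f(\eta-j+i)-f(\eta)\big)+b\sum_{j\in\eta}\xi_j\,f(\eta).
\]
When all $x_j<1$, this describes $k$ particles on $n$ sites. A particle at
$j$ jumps to each empty site at the positive rate $\theta/(1-x_j)$, and
accumulates weight at rate $b\xi_j$.

Let $\chi_S(\eta)$ indicate the event $S\subseteq\eta$. A jump can create
this event only if exactly one site $i\in S$ is empty. There are then
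$k-s+1=a_s/\theta$ particles outside $S$. Using also $\theta(n-k)=c-a$, we
find
\begin{align*}
\cL_x\chi_S={}&a_s\sum_{i\in S}(\chi_{S-i}-\chi_S)
+\theta\sum_{i\in S,\,j\notin S}\xi_j(\chi_{S-i+j}-\chi_{S+j})\\
&-(c-a)\sum_{i\in S}(1+\xi_i)\chi_S
+b\sum_{i\in S}\xi_i\chi_S+b\sum_{j\notin S}\xi_j\chi_{S+j}.
\end{align*}
This is exactly the right side of \eqref{eq:system}, with $\chi$ in place of
$G$.

Fix $x\in(-\infty,1)^n$, let $\pi$ be the uniform law on $k$-element sets,
and consider the equation for a row vector
\begin{equation}\label{eq:forward}
t\psi'(t)=\psi(t)\cL_{tx},\qquad\psi(0)=\pi.
\end{equation}
The matrix $\cL_0$ is a symmetric Markov generator, so $\pi\cL_0=0$ and no
positive integer is an eigenvalue. By the Frobenius method,
\eqref{eq:forward} has a unique solution which is analytic at $0$. It extends
analytically along $[0,1]$. Its entries are positive for small $t$, and they
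stay positive because $\cL_{tx}$ is non-negative off the diagonal.

The families $\psi(t)\chi_S$ and $G_S(tx)$ now solve the same linear system
in $t$. At $t=0$, its matrix is triangular with respect to $|S|$, with
diagonal entries $-sc_s$, and these are negative for $s\geq1$. Comparing
Taylor coefficients, an analytic solution is therefore determined by the
value at $t=0$ of its component $S=\emptyset$. This value is $1$ for both
families, so they agree, and $F(tx)=\sum_\eta\psi_\eta(t)$.

The Taylor coefficients of both sides are polynomials in $b$, which removes
the condition $b_1\cdots b_n\neq0$. Replacing $x$ by $x/b$ and letting
$b\to\infty$ in each coefficient gives the confluent case as well.

\begin{prop}\label{prop:exclusion}
For $b\in\R$ and $x\in(-\infty,1)^n$, the analytic solution of
\eqref{eq:forward} is positive and satisfies
\[
\hyp21(\theta k,b;\theta n;x)=\sum_\eta\psi_\eta(1).
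\]
The same holds for $\hyp11(\theta k;\theta n;x)$ and all $x\in\R^n$, on
replacing $1+\xi_j$ by $1$ and $b\xi_j$ by $x_j$ in the definition of
$\cL_x$.
\end{prop}

\subsection{Reduction to bounded coefficients}

We treat both cases together, and write $Z=\sum_\eta\psi_\eta(1)$. In the
maximum absolute row-sum norm, we have $\|\cL_{tx}-\cL_0\|\leq Bt$ for
$t\in[0,1]$, where in the two cases respectively
\[
B=1+(2\theta n^2+n|b|)\max_j\frac{|x_j|}{\min(1,1-x_j)},
\qquad B=1+n\|x\|_\infty.
\]
The semigroup of $\cL_0$ contracts $\ell^1$ and fixes $\pi$. Duhamel's
formula and Gr\"onwall's inequality thus give
$\|\psi(t)-\pi\|_1\leq\e^{Bt}-1$. Since $\cL_0$ annihilates constants, the
logarithm of $\sum_\eta\psi_\eta(t)$ is also $B$-Lipschitz in $t$.

Substitute $t=1/(1+\e^{-\tau})$, and let
$L=\lceil n+\log(B/\varepsilon)\rceil$. Every entry of $\pi$ is at least
$2^{-n}$, so at $\tau=-L$ the vector $\psi$ agrees entrywise with $\pi$ up to
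a factor $\e^{O(\varepsilon)}$. By positivity, starting from $\pi$ at
$\tau=-L$ and stopping at $\tau=L$ produces a total mass $Z_L$ with
$|\log(Z_L/Z)|=O(\varepsilon)$.

In the time $\tau$, a particle at $j$ jumps to each empty site at rate $r_j$
and accumulates weight at rate $v_j$, where
\begin{align*}
r_j&=\frac{\theta}{1+\e^\tau(1-x_j)},&v_j&=b\left(\frac{r_j}\theta-(1-t)\right)
&&\text{for }\hyp21,\\
r_j&=\theta(1-t),&v_j&=x_jt(1-t)&&\text{for }\hyp11.
\end{align*}
The equation becomes $\dd\psi/\dd\tau=\psi(H+\diag U)$, where the non-zero
entries of $H$ are $H(\eta,\eta-j+i)=r_j$, and
\[
U(\eta)=\sum_{j\in\eta}u_j,\qquad u_j=v_j-(n-k)r_j.
\]
The point is that $U$ is a sum of contributions from single particles,
because each particle always sees exactly $n-k$ empty sites. The particles
thus interact only by avoiding one another, and this is a constraint which a
permanent can express.

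Put $\Lambda=1+\theta n+|b|$ for $\hyp21$, and
$\Lambda=1+\theta n+\|x\|_\infty$ for $\hyp11$. With primes now denoting
derivatives in $\tau$, we have
\begin{equation}\label{eq:bounds}
0<r_j\leq\Lambda,\qquad|r_j'|\leq r_j,\qquad|u_j|\leq\Lambda,
\qquad|u_j'|\leq\Lambda.
\end{equation}

\subsection{A multiplicative discretisation}

The idea of discretising such a particle system into a matching problem is
taken from the work of Bravyi and Gosset \cite{bg} on quantum ferromagnets.
Our coefficients vary in time and our boundary conditions are not periodic,
so we give a direct entrywise comparison.

Divide $[-L,L]$ into $N$ steps of length $\delta$, and suppose that
$\kappa:=n\Lambda\delta\leq\frac1{100}$. Consider a single step, and let
$\mathcal K$ be the exact propagator across it. Freeze $r_j$, $u_j$, $H$ and
$U$ at the start of the step. Let $R$ be the $n\times n$ matrix with zero
diagonal and with $R_{ji}=r_j$ for $i\neq j$. Our approximation is
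\[
\widetilde{\mathcal K}(\eta,\eta')=\per\big(A_{\eta,\eta'}\big),
\qquad A=\diag(\e^{\delta u_j})(\mathbf I_n+\delta R),
\]
where $A_{\eta,\eta'}$ is the submatrix with rows $\eta$ and columns $\eta'$.
We claim that, for an absolute constant $C_\star$,
\begin{equation}\label{eq:step}
\left|\log\frac{\widetilde{\mathcal K}(\eta,\eta')}{\mathcal K(\eta,\eta')}\right|
\leq C_\star n\big(\kappa^2+\kappa\,\mathbf 1_{\{\eta\neq\eta'\}}\big).
\end{equation}

To see this, expand $\mathcal K(\eta,\eta')$ as a sum over jump paths, each
weighted by the product of its jump rates and by $\exp\int U$. Consider a
path with $p$ jumps. By \eqref{eq:bounds}, each rate is within a factor
$\e^\delta$ of its frozen value, and $\int U$ is within
$n\Lambda\delta^2+2p\Lambda\delta$ of $\delta U(\eta)$. With
$\delta_\pm=\delta\e^{\pm3\Lambda\delta}$, it follows that
\begin{equation}\label{eq:sandwich}
\e^{-\kappa^2}\e^{\delta_-H}(\eta,\eta')
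\leq\e^{-\delta U(\eta)}\mathcal K(\eta,\eta')
\leq\e^{\kappa^2}\e^{\delta_+H}(\eta,\eta').
\end{equation}
On the other hand,
$\e^{-\delta U(\eta)}\widetilde{\mathcal K}(\eta,\eta')
=\per((\mathbf I_n+\delta R)_{\eta,\eta'})$. We compare both quantities with
\[
\Pi=d!\prod_{j\in\eta\setminus\eta'}(\delta r_j),\qquad d=|\eta\setminus\eta'|.
\]

For the lower bounds, keep only the $(d!)^2$ paths with exactly $d$ jumps,
and only the $d!$ bijections which fix $\eta\cap\eta'$ pointwise. This gives
\[
\e^{\delta_-H}(\eta,\eta')\geq\Pi\,\e^{-3\Lambda\delta d},\qquad
\per\big((\mathbf I_n+\delta R)_{\eta,\eta'}\big)\geq\Pi.
\]

For the upper bounds, put $Q=\e^{\delta_+R}$. Both
$\e^{\delta_+H}(\eta,\eta')$ and
$\per((\mathbf I_n+\delta R)_{\eta,\eta'})$ are at most
$\per(Q_{\eta,\eta'})$. For the first, label the particles and allow them to
share sites at intermediate times. For the second, use
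$\mathbf I_n+\delta R\leq Q$ entrywise. The exponential series gives
\[
Q_{ji}\leq\delta r_j\e^{5\kappa}\quad(i\neq j),\qquad Q_{jj}\leq1+4\kappa^2.
\]
A bijection from $\eta$ to $\eta'$ splits into $d$ chains leading from
$\eta\setminus\eta'$ to $\eta'\setminus\eta$, together with cycles inside
$\eta\cap\eta'$. There are $d!$ ways to pair the ends of the chains. Summing
over the choice of an intermediate site costs a factor of at most $2\kappa$.
The chains from $j$ to a given end therefore have total weight at most
$\delta r_j\e^{5\kappa}/(1-2\kappa)$. Likewise, the non-trivial cycles with a
given least element have total weight at most $\sum_{p\geq2}(2\kappa)^p$, so
cycles and fixed points together contribute at most $(1+O(\kappa^2))^n$.
Hence
\[
\per(Q_{\eta,\eta'})\leq\Pi\exp\big(O(\kappa d+n\kappa^2)\big).
\]
Combining these bounds with \eqref{eq:sandwich} proves \eqref{eq:step}.

We now add up the errors over all steps. Write
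\[
Z_L=\pi\mathcal K_1\cdots\mathcal K_N\mathbf 1,\qquad
\widetilde Z=\pi\widetilde{\mathcal K}_1\cdots\widetilde{\mathcal K}_N\mathbf 1.
\]
Draw a trajectory $(\eta_0,\ldots,\eta_N)$ with probability proportional to
its contribution to $Z_L$, and let $J$ count the steps at which it moves.
The quantity $Z_L\,\E[\e^J]$ is at most the total mass obtained on replacing
$H$ by $\e H$. That mass grows at rate at most $n\Lambda+\e n^2\Lambda$.
Keeping only constant paths gives $Z_L\geq\e^{-2Ln\Lambda}$, and therefore
\[
\log\E[\e^J]\leq10Ln^2\Lambda.
\]
For $0\leq\omega\leq1$, Jensen's inequality gives
$|\log\E[\e^{\pm\omega J}]|\leq\omega\log\E[\e^J]$. Provided that
$\omega=C_\star n\kappa$ is at most $1$, we obtain from \eqref{eq:step} that
\[
\left|\log\frac{\widetilde Z}{Z_L}\right|
\leq C_\star n\kappa^2N+10C_\star\kappa Ln^3\Lambda=O(Ln^4\Lambda^2\delta).
\]
A choice of $N=O(L^2n^4\Lambda^2/\varepsilon)$ meets both conditions on
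$\kappa$, and makes this error at most $\varepsilon$.

\subsection{The guarantee for every parameter}

It remains to write $\widetilde Z$ as a single permanent. Form a directed
graph with $k$ sources, $k$ sinks, and internal vertices $(l,j)$ for
$0\leq l\leq N$ and $1\leq j\leq n$. Join every source to every $(0,j)$, and
every $(N,j)$ to every sink, with weight $1$. Join $(l-1,j)$ to $(l,i)$ with
the weight $A_{ji}$ of the $l$th step. Finally, give each internal vertex a
loop of weight $1$.

Let $\mathbf M$ be the matrix of these weights, with rows indexed by the
sources and internal vertices, and columns by the internal vertices and
sinks. The graph has no cycles other than its loops. The non-zero terms of
$\per\mathbf M$ thus correspond to families of $k$ vertex-disjoint paths from
the sources to the sinks, with a loop at each unused vertex. Grouping these
families by the sets $\eta_l$ which they occupy in each layer gives
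\[
\per\mathbf M=(k!)^2\binom nk\widetilde Z.
\]

The matrix $\mathbf M$ is non-negative and has order
$O(L^2n^5\Lambda^2/\varepsilon)$, and $L$ is polynomial in the input length
and $\log(1/\varepsilon)$. Its entries can be rounded, using polynomially
many bits, to a relative accuracy of $\varepsilon$ divided by its order. This
changes $\log\per\mathbf M$ by $O(\varepsilon)$. Theorem~\ref{thm:jsv} then
approximates $Z$.

For a rectangular Jack polynomial, first delete any zero arguments. If at
most $k$ remain, the value is zero or a monomial. Otherwise, apply
\eqref{eq:rectangle} and \eqref{eq:evaluation}. This yields our second main
result.

\begin{thm}\label{thm:permanent}
Fix any rational $\alpha>0$. For integers $1\leq k<n$, each of the following
has an approximation scheme whose cost is polynomial in the input length, in
$1/\varepsilon$, and in the indicated magnitude:
\begin{enumerate}
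\item $\hyp11(k/\alpha;n/\alpha;x)$ for $x\in\Q^n$, with magnitude
$\|x\|_\infty$;
\item $\hyp21(k/\alpha,b;n/\alpha;x)$ for $b\in\Q$ and $x\in\Q^n$ with all
$x_i<1$, with magnitude $|b|$;
\item $P_{(m^k)}(x)$ for $m\in\mathbb N$ and $x\in\Q_{\geq0}^n$, with
magnitude $m$.
\end{enumerate}
\end{thm}

Functions of fewer than $n$ variables with the same parameters are included,
by padding $x$ with zeros.

\section{Comparing with series and holonomic methods}

The recursions of \cite{dk,ke} are deterministic and deliver high relative
accuracy. They are efficient when the number of parts is small, but the
rectangle $(m^k)$ already contains $\binom{m+k}k$ partitions. The holonomic
gradient method of Hashiguchi, Numata, Takayama and Takemura \cite{hntt}
evaluates the real $\hyp11$ by numerically integrating a first-order system
of dimension $2^n$. Our system \eqref{eq:system} has the same size. The gain
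comes from Proposition~\ref{prop:exclusion}, which allows us to estimate the
total mass of its solution without writing the solution down. In a different
direction, Maillard and Mourrat \cite{mm} compute the large-$n$ asymptotics
of $\hyp00$, whereas our guarantees concern relative error at each finite
$n$.

Our schemes have costs of their own. They depend polynomially on
$1/\varepsilon$ rather than on $\log(1/\varepsilon)$, and the exponents
inherited from Theorems~\ref{thm:dfk} and~\ref{thm:jsv} are large. In low
dimensions, the existing methods should be preferred. Of the two reductions,
the first seems closer to practical use, since any method for log-concave
integration can be applied directly to \eqref{eq:integral}.

\section{Conclusion}

This note shows that Jack polynomials at non-negative arguments can be
approximated in polynomial time well beyond the determinantal case: for all
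shapes when $\alpha\leq1$, and for rectangular shapes of polynomial degree at
every $\alpha>0$. The corresponding statements hold for the full and the
balanced matrix Bingham constants, the latter with polynomial dependence on
the size of the parameter.

The main question left open here is that of general shapes for $\alpha>1$,
and above all that of zonal polynomials. Neither argument extends as it
stands. The first loses convexity at $\alpha=1$. The second uses the fact
that a rectangle leads to indistinguishable particles. The analogous system
for a general partition has one species of particle for each distinct part,
and a permanent does not keep track of species. It would also be of interest
to make the dependence on the magnitudes in Theorem~\ref{thm:permanent}
polylogarithmic, as it is in Theorem~\ref{thm:convex}.

\end{document}
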